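\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\lN}{\lambda_{\rm ncv}}
\newcommand{\lO}{\lambda_{\rm opt}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Resolution Limit of Network Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network cross-validation (NCV) chooses the number of communities by fitting a block model to a random subset of rows of the adjacency matrix and predicting the remaining diagonal block. We ask how weak the communities can be before NCV misses them, and we find exact thresholds. In the symmetric two-community block model, three-fold NCV switches from one community to two at $2.54$ times the Kesten--Stigum threshold. Just below this point it discards a partition that classifies $83\%$ of the nodes correctly. For degree corrected block models with any number of communities, the threshold has a different order. The signal-to-noise ratio must grow like the square root of the average degree, so NCV can miss communities that are exactly recoverable. Both losses arise in the estimation step, and we show how to remove them. The best threshold allowed by the three-fold block-wise split is $1.098$, which is lower than any threshold allowed by a uniformly random split of the same size.
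\end{abstract}

\section{Introduction}

Cross-validation is a standard way to choose the number of communities in a network. The network cross-validation (NCV) method of \citet{CL} hides the node pairs inside a random group of nodes. It clusters all nodes using the right singular vectors of the remaining rectangular matrix, estimates the edge probabilities by a plug-in rule, and measures the prediction error on the hidden pairs. Chen and Lei proved that this procedure does not select too few communities in a stochastic block model (SBM) whose degrees grow faster than $\sqrt n$. They also gave a version for the degree corrected block model (DCBM).

Later work has introduced other splits, based on random node pairs \citep{LLZ}, overlapping subnetworks \citep{CSC} and data fission \citep{WW}. With an added penalty, \citet{YCY} obtain consistency at logarithmic degree for the SBM, and at degree slightly above $\sqrt n$ for the DCBM. These results give sufficient conditions, in regimes where the signal-to-noise ratio diverges. They do not locate the point at which cross-validation stops working. For community detection itself, that point is known. Two symmetric communities are detectable when the signal-to-noise ratio $\lambda$ exceeds the Kesten--Stigum threshold $\lambda=1$, and undetectable below it \citep{Dec,MNS,BLM}. \citet{KK} studied a leave-one-out criterion near this threshold numerically.

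In this paper we determine the corresponding thresholds for NCV, with the clustering and estimation steps that Chen and Lei specify. One might expect NCV to find communities as soon as its clustering step does. This turns out to be false for both versions of the method, for different reasons.

Section~\ref{sec:sbm} treats the SBM. We compute the limit of the cross-validated loss and obtain a sharp threshold for each number of folds. With three folds, the clustering step is informative for $\lambda>1.23$, yet NCV rejects its output until $\lambda\approx2.54$. The cause is an upward bias in the estimated contrast. A gap between detectable and useful signals is known for truncated singular value decompositions \citep{Perry,GD,OW}. Here the calculation must also handle the rounding of a singular vector to labels, in a rectangular matrix that is partly symmetric.

Section~\ref{sec:dcbm} treats the DCBM, where the gap is unbounded. NCV prefers one community to the true number unless $\lambda$ is at least of order $\sqrt{np}$, where $np$ is the order of the degrees, and we find the exact constant. In a dense network it therefore needs a contrast of order $n^{-1/4}$, although order $\sqrt{\log n/n}$ suffices to recover every label \citep{McS}. The cause is the estimation of the degree parameters by row norms of the singular vectors, an estimator also used by \citet{YCY}. A one-line change restores the optimal order.

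Section~\ref{sec:opt} finds the best threshold that block-wise splitting allows, gives a version of NCV that attains it, and compares it with uniformly random splitting. Numerical values appear in Section~\ref{sec:num}, and the scope of the results is discussed in Section~\ref{sec:disc}. The proofs are in the Appendix.

\section{The threshold for stochastic block models}\label{sec:sbm}

\subsection{The NCV procedure}\label{sec:proc}

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, $i<j$, are independent given $P$. The $n$ nodes are divided at random into a fixed number $V\ge2$ of equal groups. In each fold, one group is called $\N_2$ and the union of the others is called $\N_1$. We write
\[
\beta=|\N_1|/n=1-1/V .
\]
Pairs inside $\N_2$ are \emph{testing pairs}, and all others are \emph{fitting pairs}. The rows of $A$ indexed by $\N_1$ form the matrix $A^{(1)}$.

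For a candidate $\tilde K$, let $\hat U$ contain the top $\tilde K$ right singular vectors of $A^{(1)}$. The labels $\hat g$ minimize the $k$-means objective on the rows of $\hat U$. For $k\ne l$, let $\hat B_{kl}$ be the average of $A_{ij}$ over $i\in\N_1$ with $\hat g_i=k$ and all $j$ with $\hat g_j=l$. Let $\hat B_{kk}$ be the average over the unordered fitting pairs within class $k$. With $\hat P_{ij}=\hat B_{\hat g_i\hat g_j}$, the cross-validated loss is
\[
\hat L(\tilde K)=\sum_{\rm folds}\ \sum_{i,j\in\N_2,\ i\ne j}(A_{ij}-\hat P_{ij})^2 .
\]
We write $L$ for the same sum with $P$ in place of $\hat P$. The estimate $\hat K$ minimizes $\hat L$ over a fixed finite set, which we assume contains $1$ and the true number of communities.

\subsection{Theoretical properties}

We use the following assumptions.
\begin{enumerate}
\item[(A1)] $P_{ij}=p+\delta x_ix_j$, where the $x_i$ are independent uniform signs and
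\[
\theta_n:=\delta\sqrt{n/(p(1-p))}\to\theta\in\mathbb R .
\]
The signal-to-noise ratio is $\lambda=\theta^2$.
\item[(A2)] $p=p_n\le1/2$ and $np/\log^4n\to\infty$.
\end{enumerate}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\lambda>\beta^{-1/2}$ define
\begin{equation}\label{eq:mu}
\mu=\sqrt{\frac{\beta\lambda^2-1}{1+\lambda}},\qquad m=2\Phi(\mu)-1,\qquad h=\frac{2\mu\phi(\mu)}{m},
\end{equation}
\begin{equation}\label{eq:R}
\gamma=\frac{h}{\beta\lambda}\Big(1+\frac{h}{\lambda-1}\Big),\qquad
R_\beta(\lambda)=\gamma\sqrt{\frac{2}{(2-\beta)^2}+\frac{(1+\beta)^2}{2}} .
\end{equation}

\begin{theorem}[Limit of the loss]\label{thm:sbm}
Assume (A1)--(A2) and $\lambda>\beta^{-1/2}$. In each fold, the proportion of nodes correctly classified by the two-community fit converges in probability to $\Phi(\mu)>1/2$. Moreover,
\[
\frac{\hat L(2)-\hat L(1)}{n^2\delta^2/V}\ \to\ m^4\big(R_\beta(\lambda)^2-1\big)\quad\text{in probability.}
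\]
\end{theorem}

The quantity $\mu$ increases with $\lambda$, and $1/h=\int_0^1e^{\mu^2(1-t^2)/2}\,dt$ increases with $\mu$. Hence $R_\beta$ is strictly decreasing, with limit $0$ at infinity. As $\lambda\downarrow\beta^{-1/2}$ we have $R_\beta\ge\gamma\to1/(\sqrt\beta-\beta)\ge4$. So the equation $R_\beta(\lambda)=1$ has a unique root $\lN(\beta)$, and we obtain the following.

\begin{corollary}[Sharp threshold]\label{cor:sbm}
Assume (A1)--(A2).
\begin{enumerate}
\item[(a)] If $\lambda>\lN(\beta)$, then $\Pp(\hat K<2)\to0$.
\item[(b)] If $\beta^{-1/2}<\lambda<\lN(\beta)$, then $\Pp(\hat L(1)<\hat L(2))\to1$. In particular, $\Pp(\hat K=2)\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
On the testing pairs, the estimated classes have contrast $\delta m^2$. On the fitting pairs the contrast looks larger, because the labels have adapted to the noise. The proof shows that it is inflated by the factor $1+\gamma$ between $\N_1$ and $\N_2$, and by $1+2\gamma$ inside $\N_1$. This is optimism in the sense of \citet{Efron}. A predicted contrast of twice the correct size does no better than a contrast of zero, which explains the condition $R_\beta=1$.
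\end{remark}

\section{The threshold for degree corrected block models}\label{sec:dcbm}

\subsection{A threshold that grows with the degree}

In a DCBM with $K\ge2$ communities, $P_{ij}=\psi_i\psi_jB_{g_ig_j}$. For this model \citet{CL} scale the rows of $\hat U$ to unit length and cluster them by $k$-median. We allow any solution that is within a constant factor of the optimum and assigns each row to its nearest center. They then set
\begin{equation}\label{eq:psi}
\hat\psi_i=\|\hat U_{i\cdot}\|,\qquad
\hat B_{kl}=\frac{\sum A_{ij}}{\sum\hat\psi_i\hat\psi_j},\qquad
\hat P_{ij}=\hat\psi_i\hat\psi_j\hat B_{\hat g_i\hat g_j},
\end{equation}
where the sums run over the pairs that define $\hat B_{kl}$ in Section~\ref{sec:proc}. Zero rows may be labeled arbitrarily, and undefined ratios are set to zero. In this section $\hat L$ and $\hat K$ refer to these predictions.

\begin{enumerate}
\item[(B1)] The $\psi_i$ lie in $[\psi_0,1]$ for some $\psi_0>0$. The empirical law of $(g_i,\psi_i)$ converges to a product law $\pi\otimes Q$ with all $\pi_k>0$. We write $s_j$ for the $j$th moment of $Q$.
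\item[(B2)] $B=p(\one\one^T+\epsilon C)$, where $C$ is a fixed symmetric matrix of rank $K-1$ with $C\pi=0$. Also $p\to p_\infty\in[0,1/2]$, $np\ge\log n$, $0<\epsilon\to0$ and $np\epsilon^2\to\infty$.
\end{enumerate}
The condition $C\pi=0$ keeps the expected degrees from revealing the communities at first order. The signal-to-noise ratio is of order $np\epsilon^2$. It diverges under (B2), so this regime lies far above the threshold of Section~\ref{sec:sbm}. Define $J=(\one\one^T+C)^{-1}-\pi\pi^T$ and the positive constants
\[
\Gamma_1=s_2^2\sum_{k,l}\pi_k\pi_lC_{kl}^2,\qquad
\Gamma_K=\frac{2(s_1s_3-p_\infty s_2s_4)}{\beta s_2}\sum_{k,l}\frac{\pi_k}{\pi_l}J_{kl}^2 .
\]

\begin{theorem}\label{thm:dc}
Assume (B1)--(B2). In each fold, the fit with $\tilde K=K$ misclassifies a proportion $o_P(1/(np\epsilon^2))$ of the nodes, and
\begin{equation}\label{eq:dc}
\hat L(1)-L=\frac{n^2p^2}{V}\,\epsilon^2\,(\Gamma_1+o_P(1)),\qquad
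\hat L(K)-L=\frac{n^2p^2}{V}\,\frac{\Gamma_K+o_P(1)}{np\epsilon^2}.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(a)] If $\limsup np\epsilon^4<\Gamma_K/\Gamma_1$, then $\Pp(\hat L(1)<\hat L(K))\to1$, and so $\Pp(\hat K=K)\to0$.
\item[(b)] If $\liminf np\epsilon^4>\Gamma_K/\Gamma_1$, then $\Pp(\hat L(K)<\hat L(1))\to1$.
\item[(c)] If $np\epsilon^4\to\infty$, then $\Pp(\hat K<K)\to0$.
\end{enumerate}
\end{theorem}

For example, take two equal communities, $\psi\equiv1$, $C=2I-\one\one^T$ and $p\to0$. Then $\lambda\sim np\epsilon^2$, and the threshold is
\[
\lambda\sim\sqrt{np/(2\beta)} .
\]
If $np/\log^2n\to\infty$, this is of larger order than the level $\lambda\asymp\log n$ needed for exact recovery.

\begin{remark}
The second formula in \eqref{eq:dc} says that the true model predicts \emph{worse} as its communities weaken. The entries of the leading singular vector have relative noise of order $(np)^{-1/2}$. Those of the next $K-1$ vectors have relative noise of order $(np\epsilon^2)^{-1/2}$. The row norm gives all $K$ vectors equal weight, and its error multiplies the whole edge probability, whereas the communities account for only a fraction $\epsilon$ of that probability.
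\end{remark}

\subsection{Restoring the optimal order}

The remark suggests estimating $\psi$ from the leading singular vector alone. That this vector carries the degree parameters is the observation behind the SCORE method of \citet{Jin}.

\begin{theorem}\label{thm:fix}
For every candidate, replace $\hat\psi_i$ in \eqref{eq:psi} by $|\hat U_{i1}|$. Then $\Pp(\hat K<K)\to0$ under (B1)--(B2), with no condition on $np\epsilon^4$.
\end{theorem}

\section{The best threshold under block-wise splitting}\label{sec:opt}

\subsection{A lower bound and a matching algorithm}

We return to model (A1). Let $\Omega$ be the symmetric indicator matrix of the fitting pairs. For the block-wise split, $\|\Omega\|\le nr$, where
\[
r=\frac{\beta+\sqrt{\beta^2+4\beta(1-\beta)}}{2}
\quad\text{is the Perron root of}\quad
S=\begin{pmatrix}\beta&1-\beta\\ \beta&0\end{pmatrix}.
\]
Put $\lO(\beta)=1/r$. The next bound holds for every split and every $p$. It follows from the information percolation inequality of \citet{AB}.

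\begin{theorem}\label{thm:low}
Under (A1), fix a split with $\theta_n^2\|\Omega\|/n\le1-c$, where $c>0$. Every predictor $\hat P$ computed from the fitting pairs satisfies
\[
\E\sum_{\rm testing}(A_{ij}-\hat P_{ij})^2\ \ge\ \E\sum_{\rm testing}(A_{ij}-p)^2-\theta_n^2p/c .
\]
\end{theorem}

Thus for $\lambda<\lO$, no fitting method gains more than $O(p)$ in expected loss over the constant predictor. This is the order of the cost of estimating a single parameter, while the differences in Theorem~\ref{thm:sbm} are of order $np$. The following version of NCV succeeds for every $\lambda>\lO$.

{\bf Algorithm 1: NCV with a symmetric fit and a small contrast}
\begin{enumerate}
\item In each fold, let $\hat p$ be the edge density on the fitting pairs and $\hat\tau=\sqrt{n\hat p(1-\hat p)}$. Let $\hat Y_{ij}=\Omega_{ij}(A_{ij}-\hat p)/\hat\tau$. Let $D$ be diagonal, with entries $1$ on $\N_1$ and $\beta$ on $\N_2$.
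\item For each $\iota\in\{1,-1\}$, let $\hat x$ be the vector of signs of the eigenvector for the largest eigenvalue of $\iota\hat Y-r^{-1/2}D$, with $\sign(0)=1$. Predict
\[
\hat P_{ij}=\hat p+\iota\,n^{-1/4}(\hat\tau/n)\,\hat x_i\hat x_j .
\]
\item Output $\hat K=2$ if, for either $\iota$, the loss summed over the folds is below $\hat L(1)$. Otherwise output $\hat K=1$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Under (A1)--(A2), Algorithm 1 satisfies $\Pp(\hat K=1)\to1$ if $\delta=0$, and $\Pp(\hat K=2)\to1$ if $\lambda>\lO(\beta)$.
\end{theorem}

The ingredients of the algorithm have precedents. The condition $\lambda>\lO$ reads $\beta\lambda+\beta(1-\beta)\lambda^2>1$, which has the form of the thresholds for contextual block models \citep{DSMM} and for Gaussian matrices with block-wise noise levels \citep{BR}. The diagonal correction follows \citet{SKZ} and \citet{MKK}. A small fixed contrast turns the loss comparison into a test on a held-out quadratic form, as in \citet{CRRY}.

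\subsection{Comparison with uniformly random splitting}

Suppose instead that each pair is a fitting pair independently with probability $q\in(0,1)$, as in \citet{LLZ}. The analogue of Section~\ref{sec:proc} applies spectral clustering to the matrix $(\Omega_{ij}A_{ij})$ and estimates $B$ by averages over the fitting pairs.

\begin{corollary}\label{cor:ecv}
Assume (A1)--(A2) and $p\to0$. With probability tending to one, this procedure prefers two communities to one if $q\lambda>\lN(1)\approx2.14$, and prefers one to two if $1<q\lambda<\lN(1)$.
\end{corollary}

The two splits have the same testing size when $q=1-V^{-2}$. For the uniform split $\|\Omega\|/n\to q$, so Theorem~\ref{thm:low} applies to all $\lambda<1/q$. The block-wise pattern has the same density but unequal row sums, so $r>q$ by the Rayleigh principle. Therefore
\[
\lO(1-1/V)<1/(1-V^{-2})\qquad\text{for every }V\ge2 .
\]
Between these two values Algorithm 1 succeeds, while no method based on the uniform split gains more than $O(p)$.

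\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates the formulas above; no simulation is involved. With the plug-in fits, uniform splitting has the lower threshold at each finite $V$ shown. With the best fit, the order is reversed.

\begin{table}[h]
\centering
\caption{Thresholds for $\lambda$ in model (A1). The uniform split has $q=1-V^{-2}$.}\label{tab}
\begin{tabular}{lccccc}
\hline
 & $V=2$ & $3$ & $5$ & $10$ & $V\to\infty$\\
\hline
NCV, $\lN$ & 2.94 & 2.54 & 2.34 & 2.23 & 2.14\\
\quad clustering accuracy at $\lN$ & 82\% & 83\% & 84\% & 85\% & 86\%\\
Uniform split, plug-in fit & 2.86 & 2.41 & 2.23 & 2.16 & 2.14\\
Algorithm 1, $\lO$ & 1.236 & 1.098 & 1.036 & 1.009 & 1\\
Uniform split, lower bound & 1.333 & 1.125 & 1.042 & 1.010 & 1\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:dc} can be compared with Simulation 3 of \citet{CL}. There $V=3$, the entries of $B$ are $0.25$ and $0.1$, and $\psi$ is uniform on $(0.2,1)$. For equal communities, the equation $np\epsilon^4=\Gamma_K/\Gamma_1$ gives $n\approx304$, $438$ and $604$ for $K=2,3,4$. The three settings in which the correct $K$ was never chosen, $(n,K)=(300,3),(300,4),(600,4)$, lie below these values. The settings with $K\ge2$ in which it was always chosen lie well above them. Since $\epsilon$ is between $0.27$ and $0.43$ in that experiment, the agreement is only indicative.

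\section{Discussion}\label{sec:disc}

\paragraph{The number of folds.}
More folds do not remove either loss. The SBM threshold tends to $2.14$ as $V$ grows, and the DCBM threshold depends on $V$ only through the factor $1/\beta$ in $\Gamma_K$. By contrast $\lO\le1/(1-V^{-2})$, so the split itself costs little even with few folds.

\paragraph{Scope of the results.}
Theorem~\ref{thm:sbm} concerns two symmetric communities and makes no claim for $\lambda\le\beta^{-1/2}$. The optimality of $\lO$ is in the sense of expected validation loss, as stated in Theorem~\ref{thm:low}. Apart from the null case of Theorem~\ref{thm:alg}, we have not studied over-selection. The negative results hold whatever larger candidates are included.

\appendix
\section{Proofs}

Except in the proof of Theorem~\ref{thm:low}, we condition on the labels and on the division of the nodes. By Hoeffding's inequality, each group almost surely has the same limiting composition as the whole network. We treat one fold and then sum over folds. For $y,y'\in\mathbb R^n$ write $\langle y,y'\rangle=y^Ty'/n$ and $\|y\|_n^2=\langle y,y\rangle$. Let $\mathcal E=\sum(\hat P_{ij}-P_{ij})^2$, summed over ordered testing pairs. The testing entries are independent of $\hat P$, so Chebyshev's inequality gives
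\begin{equation}\label{eq:val}
\sum_{\rm testing}\big[(A_{ij}-\hat P_{ij})^2-(A_{ij}-P_{ij})^2\big]=\mathcal E+O_P\big(\sqrt{p\mathcal E}\big).
\end{equation}

\subsection{Preliminary results for model (A1)}

Put $\tau=\sqrt{np(1-p)}$, $W=(A-\E A)/\tau$ and $Y=\theta xx^T/n+W$. Then
\[
\|(A-p\one\one^T)/\tau-Y\|\to0 .
\]
Uniformly in $i\ne j$ we have $n\E W_{ij}^2\to1$, and $n\E|W_{ij}|^k\to0$ for $k\ge3$. If $\theta<0$ we work with $-Y$, which has the same form. This reverses both the true and the fitted contrasts and leaves the losses unchanged, so we take $\theta>0$.

Let $\Pi_a$ be the coordinate projection on $\N_a$, and put $\beta_1=\beta$, $\beta_2=1-\beta$. For a matrix $M$ write $M_\Omega=\Pi_1M+\Pi_2M\Pi_1$. Limits in this subsection hold almost surely.

\begin{lemma}[Norm bounds]\label{lem:norm}
We have $\|W\|\le2+o(1)$ and $\|\Pi_1W\|\le1+\sqrt\beta+o(1)$. For fixed $t>0$, $\lambda_{\max}(W_\Omega-tD)\le1/t+o(1)$.
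\end{lemma}

\begin{proof}
We use the concentration inequality of \citet{BvH}, combined with the formula of \citet{Lehner}. Let $M_0$ be a deterministic symmetric $N\times N$ matrix. Let $M$ be a sum of independent centered symmetric matrices, each of norm at most $b$. Put $\sigma^2=\|\E M^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $M$. For any deterministic positive definite $\Lambda$, with probability at least $1-2Ne^{-s}$,
\begin{align*}
\lambda_{\max}(M_0+M)\le{}&\lambda_{\max}(\Lambda^{-1}+M_0+\E M\Lambda M)\\
&+O\big(\sqrt{v\sigma}\log^{3/4}N+v\sqrt s+b^{1/3}\sigma^{2/3}s^{2/3}+bs\big).
\end{align*}
In our applications $N\asymp n$, $\sigma=O(1)$, $v=O(n^{-1/2})$ and $b=O((np)^{-1/2})$. With $s=4\log N$ the failure probabilities are summable, and the remainder vanishes by (A2).

For the first bound take $M=\pm W$ and $\Lambda=I$. For the second, let $M$ be the symmetric dilation of the $\beta n\times n$ matrix formed by the rows of $W$ in $\N_1$, and take $\Lambda=\diag(\beta^{-1/2}I,I)$. Then $\E M\Lambda M=\diag(I,\sqrt\beta I)+o(1)$. For the third take $M_0=-tD$, $M=W_\Omega$ and $\Lambda=tI$, and use $\E W_\Omega^2=D+o(1)$.
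\end{proof}

Our second tool is a special case of the state evolution theorem of \citet{WZF} for generalized Wigner matrices. Its hypotheses on $W$ are supplied by the moment conditions above and the bound on $\|W\|$. Define vectors recursively by
\begin{equation}\label{eq:amp}
u_t=f_t(x,\Pi_1\one,z_1,\dots,z_{t-1}),\qquad z_t=Wu_t-\sum_{s<t}\E[\partial U_t/\partial Z_s]\,u_s ,
\end{equation}
where $f_t$ acts entrywise and is Lipschitz in its $z$ arguments. Here $U_t=f_t(X,I_1,Z_1,\dots,Z_{t-1})$. The uniform sign $X$, the Bernoulli$(\beta)$ variable $I_1$ and the centered Gaussian sequence $(Z_t)$ are independent, and $\E Z_sZ_t=\E U_sU_t$. The theorem states that if these covariance matrices are nonsingular, then the empirical law of the entries of $(x,\Pi_1\one,z_1,\dots,z_t)$ converges to the law of $(X,I_1,Z_1,\dots,Z_t)$ in the Wasserstein distance $\mathcal W_2$.

We use this theorem to represent $Y$ by an operator. Put $I_2=1-I_1$ and $Z_\emptyset=X$. For nonempty words $w$ in the letters $1,2$, let $Z_w$ be independent standard normal variables, independent of $(X,I_1)$. The variables $e_{aw}=\beta_a^{-1/2}I_aZ_w$, for letters $a$ and possibly empty words $w$, are centered and orthonormal. Let $\mathcal H_0$ be their linear span and $\mathcal H$ its closure in $L^2$.

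Define an isometry $G:\mathcal H\to\mathcal H$ by $Ge_w=Z_w$. Its range consists of jointly Gaussian variables independent of $(X,I_1)$. Its adjoint satisfies
\begin{equation}\label{eq:adj}
G^*(I_aX)=0,\qquad G^*(I_aGF)=\beta_aF .
\end{equation}
Define corresponding vectors by
\[
\mathbf z_\emptyset=x,\qquad \mathbf e_{aw}=\beta_a^{-1/2}\Pi_a\mathbf z_w,\qquad \mathbf z_{aw}=W\mathbf e_{aw}-\beta_a^{1/2}\mathbf e_w ,
\]
with $\mathbf e_\emptyset=0$. When the words are ordered by length, this is an instance of \eqref{eq:amp} with identity covariance. Extend $e_w\mapsto\mathbf e_w$ to a linear map $F\mapsto[F]$ on $\mathcal H_0$. Then
\[
[X]=x,\qquad \Pi_a[F]=[I_aF],\qquad W[F]=[(G+G^*)F].
\]
State evolution gives $\langle[F],[F']\rangle\to\E FF'$ and $\langle[F],\Pi_a\one\rangle\to0$.

Say that an operator $T$ preserving $\mathcal H_0$ \emph{represents} the matrices $M_n$ if $\|M_n[F]-[TF]\|_n\to0$ for all $F\in\mathcal H_0$. Thus $Y$ is represented by
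\[
\Y F=\theta\,\E[XF]\,X+GF+G^*F .
\]
Say that vectors $y$ \emph{track} $F\in\mathcal H$ if $\lim_k\limsup_n\|y-[F_k]\|_n=0$ whenever $F_k\in\mathcal H_0$ and $F_k\to F$. In that case the empirical law of $(x,\Pi_1\one,y)$ converges in $\mathcal W_2$ to the law of $(X,I_1,F)$.

\begin{lemma}[Eigenvectors]\label{lem:eig}
Let a bounded operator $T$ represent the symmetric matrices $M_n$, and let $TF=zF$ with $\|F\|=1$. Suppose that the second largest eigenvalue of $M_n$ is eventually at most $z_0<z$. Then the top eigenvector $y$, with $\|y\|_n=1$ and a suitable sign, tracks $F$.
\end{lemma}

\begin{proof}
The component of $[F_k]$ orthogonal to $y$ has norm at most $\|(M_n-z)[F_k]\|_n/(z-z_0)$. This converges to $\|(T-z)F_k\|/(z-z_0)$, which vanishes as $k\to\infty$. Choose the sign so that $\langle y,[F_{k_0}]\rangle>0$ for one large $k_0$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
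Let $u\in\mathcal H$ have unit norm, and put $Z=Gu$. Suppose that $y$ tracks a positive multiple of $F=\mu X+Z$. For signs $k,l$ and $a\in\{1,2\}$, let
\[
\mathbf f=\Pi_11\{ky>0\},\quad \mathbf g=\Pi_a1\{ly>0\},\quad f=I_11\{kF>0\},\quad g=I_a1\{lF>0\}.
\]
Then $\langle\mathbf g,W\mathbf f\rangle\to\E[gZ]\,\E[fu]+\E[fZ]\,\E[gu]$.
\end{lemma}

\begin{proof}
The norm $\|W\|$ is bounded and $F$ has no atom. By approximation in $\|\cdot\|_n$ and $L^2$, we may therefore assume that $u\in\mathcal H_0$, that $y=[F]$, and that the indicators of half-lines are replaced by positive bounded Lipschitz functions.

Run the recursion over all words up to the length needed for $[F]$, and append one step of \eqref{eq:amp} with input $\mathbf f$. The covariance stays nonsingular, since $\E f>0$ and all earlier inputs are centered. By Gaussian integration by parts, the new iterate is $W\mathbf f-\E[fZ]\,[u]$. Its limit $Z'$ is jointly Gaussian with $Z$, the pair is independent of $(X,I_1)$, and $\E ZZ'=\E fu$. Since $g$ is a function of $(X,I_1,Z)$, we have $\E gZ'=\E[gZ]\,\E[fu]$.
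\end{proof}

\begin{lemma}[Population $2$-means]\label{lem:km}
For every $\mu\ge0$, the unique optimal $2$-means partition of $F=\mu X+Z$, with $Z$ standard normal and independent of $X$, splits at zero.
\end{lemma}

\begin{proof}
An optimal partition splits at the midpoint $t$ of its two conditional means. By symmetry it suffices to exclude $t>0$. Put $a=\Pp(|F|\le t)$ and $e=\E[F-t\mid F>t]$. The two means are $t+e$ and $-(t+e)(1-a)/(1+a)$, so the midpoint condition is $ea=t$.

Let $y=(\mu-t)_+$ and $c=\sqrt{2/\pi}<0.8$. Then $a\le2t\phi(y)=tce^{-y^2/2}$. The function $s\mapsto\E[Z-s\mid Z>s]$ is decreasing, and it is at most $c-s$ for $s\le0$. Applying this to both mixture components gives $e\le y+c$. Hence
\[
\frac{ea}{t}\le\frac{0.8y+0.64}{1+y^2/2}<1 ,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sbm} and Corollary \ref{cor:ecv}}

\begin{proof}[Proof of Theorem \ref{thm:sbm}]
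\textbf{Step 1: singular vectors of the limit operator.}
Put
\[
\nu=\sqrt{\frac{\beta\lambda^2-1}{1+\beta\lambda}},\qquad a=\sqrt{1+\mu^2},\qquad b=\sqrt{\beta(1+\nu^2)} .
\]
Direct calculation gives $ab=\beta\lambda$, $\theta\mu=\nu a$ and $\theta\beta\nu=\mu b$. Consider the equations
\begin{equation}\label{eq:uv}
v=(\mu X+Gu)/a,\qquad u=I_1(\nu X+Gv)/b
\end{equation}
in $\mathcal H$. Substituting the second into the first gives a contraction with constant $\sqrt\beta/(ab)=1/(\lambda\sqrt\beta)<1$, so there is a unique solution. Its norms satisfy $a^2\|v\|^2=\mu^2+\|u\|^2$ and $b^2\|u\|^2=\beta(\nu^2+\|v\|^2)$. This linear system forces $\|u\|=\|v\|=1$. By \eqref{eq:adj},
\[
\Y u=(a+\beta/b)\,v,\qquad I_1\Y v=(b+1/a)\,u .
\]
Hence $v$ is an eigenvector of $\Y I_1\Y$, with eigenvalue
\begin{equation}\label{eq:out}
1+\beta+\beta\lambda+1/\lambda>(1+\sqrt\beta)^2 .
\end{equation}
This is the value found by \citet{BGN} for rectangular noise with independent entries. The symmetry of $A$ enters through the correlation $\E[Gu\,Gv]=\E uv$. By \eqref{eq:uv} we have $\E uv=(\mu\nu+\E uv)/\lambda$, so
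\begin{equation}\label{eq:cor}
\E[Gu\,Gv]=\mu\nu/(\lambda-1).
\end{equation}

\textbf{Step 2: the estimated labels.}
Up to $o(1)$ in norm, $\Pi_1A/\tau=\omega\Pi_1\one\one^T/n+\Pi_1Y$, where $\omega=np/\tau\to\infty$. By the $\sin\Theta$ theorem of \citet{Wedin}, the leading left and right singular directions are within $O(1/\omega)$ of $\Pi_1\one$ and $\one$. Project these directions out on both sides. The first term then has norm $O(\omega\cdot\omega^{-2})$. What remains is $Q_1YQ_0+o(1)$, where
\[
Q_0=I-\one\one^T/n,\qquad Q_1=\Pi_1-\Pi_1\one\one^T\Pi_1/(\beta n).
\]
The Gram matrix of the remainder is represented by $\Y I_1\Y$. Since $Y-W$ has rank one, its second eigenvalue is at most $\|\Pi_1W\|^2+o(1)$. By \eqref{eq:out} and Lemmas~\ref{lem:norm} and~\ref{lem:eig}, the second column $y$ of $\sqrt n\hat U$ tracks $v$, after a choice of signs.

So the empirical law of the rows of $\sqrt n\hat U$ converges in $\mathcal W_2$ to the law of $(1,v)$. Optimal $k$-means centers converge under $\mathcal W_2$ convergence when the limiting optimum is unique \citep{Pollard}. By Lemma~\ref{lem:km}, the labels, coded as signs, agree with $\sign(y)$ on all but $o(n)$ nodes. Their accuracy therefore tends to $\Pp(Xv>0)=\Phi(\mu)$.

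\textbf{Step 3: the plug-in estimates.}
We have $\E[X\sign v]=m$ and $\E[Gu\,\sign v]=2\phi(\mu)$. By \eqref{eq:uv} and \eqref{eq:cor},
\[
\kappa:=\E[u\sign v]=\frac\beta b\Big(\nu m+\frac{2\phi(\mu)\mu\nu}{\lambda-1}\Big)
=\frac{\mu m}{\theta}\Big(1+\frac h{\lambda-1}\Big).
\]
Thus $2\phi(\mu)\kappa/\beta=\theta m^2\gamma$.

Apply Lemma~\ref{lem:opt} to class $k$ in $\N_1$ and class $l$ in $\N_j$. Changing $o(n)$ labels does not affect the limits, because $\|Y\|$ is bounded. We have $\E fZ=k\beta\phi(\mu)$, $\E gZ=l\beta_j\phi(\mu)$ and $\E fu=k\kappa/2$. Also $\E gu$ equals $l\kappa/2$ for $j=1$ and $0$ for $j=2$. The signal contributes $\theta\langle\mathbf f,x\rangle\langle\mathbf g,x\rangle\to kl\theta m^2\beta\beta_j/4$, and the block has $(1+o(1))n^2\beta\beta_j/4$ entries. Hence the average of $A$ over the block is
\begin{equation}\label{eq:block}
p+kl\,\delta m^2(1+2\gamma)+o(\delta)\quad(j=1),\qquad p+kl\,\delta m^2(1+\gamma)+o(\delta)\quad(j=2).
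\end{equation}
The estimator weights these two averages in the ratio $\beta:1-\beta$ when $k\ne l$, and $\beta/2:1-\beta$ when $k=l$. Therefore
\[
\hat B_{kl}=p+kl\,\delta m^2(1+\gamma_{kl})+o(\delta),\qquad
\gamma_{kl}=\begin{cases}(1+\beta)\gamma,&k\ne l,\\ 2\gamma/(2-\beta),&k=l.\end{cases}
\]

\textbf{Step 4: validation.}
Each pair of classes $(k,l)$ contains asymptotically a quarter of the ordered testing pairs, and the mean of $x_ix_j$ on it tends to $kl\,m^2$. Splitting the squared error into variance and bias on each block gives
\[
\frac{\mathcal E}{(n\delta/V)^2}\to1-m^4+\frac{m^4}{4}\sum_{k,l}\gamma_{kl}^2=1-m^4+m^4R_\beta(\lambda)^2 .
\]
For $\tilde K=1$ the prediction is $\hat p=p+O_P(\sqrt p/n)$, and the same ratio tends to $1$. Since $n^2\delta^2/p\to\infty$, \eqref{eq:val} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ecv}]
Without conditioning on $\Omega$, the matrix $(\Omega_{ij}A_{ij})$ follows (A1) with parameters $(qp,q\delta)$. Its signal-to-noise ratio is $q\lambda$, because $p\to0$. Steps 1--3 apply to it with $\beta=1$, using words in a single letter.

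We have $\|\Omega-q\one\one^T\|=O_P(\sqrt n)$. So, simultaneously on all rectangles with sides of order $n$, the proportion of fitting pairs is $q+O_P(n^{-1/2})$. Since $pn^{-1/2}=o(\delta)$, \eqref{eq:block} gives $\hat B_{kl}=p+kl\,\delta m^2(1+2\gamma)+o_P(\delta)$, with $m$ and $\gamma$ evaluated at $\beta=1$ and $q\lambda$. The squared errors are constant on the rectangles defined by the true and estimated labels, and the testing pairs fill a proportion $1-q+o_P(1)$ of each. Step 4 now applies, with $R_1(q\lambda)=2\gamma$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:dc} and \ref{thm:fix}}

\begin{lemma}[Singular subspace expansion]\label{lem:svd}
Let $M=U_L\Sigma U^T$ be the singular value decomposition of a matrix of rank $k$, and suppose that $\|\Xi\|/\sigma_k(M)=O(\eta)$ with $\eta\to0$. Let $\hat U$ contain the top $k$ right singular vectors of $M+\Xi$, and put $\tilde U=U+\Xi^TU_L\Sigma^{-1}$. Then, for an orthogonal matrix $\mathcal O$,
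\[
\|\hat U\mathcal O-\tilde U\|=O\big(\eta^2+\|U^T(\tilde U-U)\|\big).
\]
\end{lemma}

\begin{proof}
Let $\hat U_L$ contain the corresponding left singular vectors. We have $\tilde U=(M+\Xi)^TU_L\Sigma^{-1}$. The matrix $(I-\hat U\hat U^T)(M+\Xi)^T$ has norm at most $\|\Xi\|$ and annihilates $\hat U_L$. Wedin's theorem gives $\|(I-\hat U_L\hat U_L^T)U_L\|=O(\eta)$. Hence $\tilde U=\hat UT+O(\eta^2)$ with $T=\hat U^T\tilde U$. Finally,
\[
T^TT=\tilde U^T\tilde U+O(\eta^2)=I+O\big(\eta^2+\|U^T(\tilde U-U)\|\big).
\]
Take $\mathcal O$ to be the orthogonal polar factor of $T$.
\end{proof}

Put $\eta=(np\epsilon^2)^{-1/2}\to0$ and $H=\one\one^T+\epsilon C$. Note that $(np)^{-1/2}=\epsilon\eta$ is both $o(\epsilon)$ and $o(\eta)$. The operator $C\diag(\pi)$ is self-adjoint on $L^2(\pi)$, with kernel spanned by $\one$. Diagonalizing it shows that
\begin{equation}\label{eq:Hinv}
H^{-1}=\pi\pi^T+J/\epsilon .
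\end{equation}
Let $\Psi_{ik}=\psi_i1\{g_i=k\}$, and let $\Psi_1$ consist of the rows of $\Psi$ in $\N_1$. Write $\Psi^T\Psi=\diag(T_k)$ and $\Psi_1^T\Psi_1=\diag(T_{1k})$. Then $T_k\sim n\pi_ks_2$ and $T_{1k}\sim\beta n\pi_ks_2$.

Decompose $A^{(1)}=M+\Xi$ with $M=p\Psi_1H\Psi^T$. By \eqref{eq:Hinv}, $\sigma_K(M)\asymp np\epsilon$. By Theorem 5.2 of \citet{LR}, $\|A-\E A\|=O_P(\sqrt{np})$ when the edge probabilities are $O(p)$ and $np\ge\log n$. So $\|\Xi\|/\sigma_K(M)=O_P(\eta)$.

\textbf{Step 1: the row norms for $\tilde K=K$.}
Apply Lemma~\ref{lem:svd}. A variance calculation gives $\|U^T\Xi^TU_L\|=O_P(\sqrt p)$, so $\|U^T(\tilde U-U)\|=O_P(\eta/\sqrt n)$. The zero diagonal of $A$ contributes $O(1/(n\epsilon))=o(\eta)$ to $\tilde U$. Therefore
\begin{equation}\label{eq:exp}
\|\hat U\mathcal O-U-\xi\|_F=o_P(\eta),\qquad
\xi_{i\cdot}=\sum_{j\in\N_1\setminus\{i\}}(A_{ij}-P_{ij})\,(U_L)_{j\cdot}\,\Sigma^{-1}.
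\end{equation}
The entries of $U_L$ are $O(n^{-1/2})$, so $\E\|\sqrt n\,\xi_{i\cdot}\|^4=O(\eta^4)$. Also $\|U_{i\cdot}\|=\psi_i/\sqrt{T_{g_i}}$. We now use the inequality
\[
0\le\|a+b\|-\|a\|-a^Tb/\|a\|\le\|b\|^2/(2\|a\|)
\]
and the pseudoinverse formula $U\Sigma^{-1}U_L^T=p^{-1}\Psi(\Psi^T\Psi)^{-1}H^{-1}(\Psi_1^T\Psi_1)^{-1}\Psi_1^T$. They give
\begin{equation}\label{eq:zeta}
\sqrt{T_{g_i}}\,\hat\psi_i=\psi_i+\zeta_i+\rho_i,\qquad
\zeta_i=\sum_{j\in\N_1\setminus\{i\}}\frac{(H^{-1})_{g_ig_j}\psi_j}{p\,T_{1g_j}}\,(A_{ij}-P_{ij}),
\end{equation}
where $\|\rho\|_n=o_P(\eta)$ and $\E\zeta_i^4=O(\eta^4)$.

Each edge enters at most two of the $\zeta_i$. Hence $\langle c,\zeta\rangle=O_P(\eta/\sqrt n)$ for any deterministic vector $c$ with bounded entries. By \eqref{eq:Hinv}, uniformly in $i$,
\[
\eta^{-2}\,\E\zeta_i^2=\frac{\psi_i(s_3-p_\infty\psi_is_4)}{\beta s_2^2}\sum_l\frac{J_{g_il}^2}{\pi_l}+o(1).
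\]
The $\zeta_i$ with $i\in\N_2$ are independent, so Chebyshev's inequality gives
\begin{equation}\label{eq:z2}
\frac{2s_2}{|\N_2|}\sum_{i\in\N_2}\zeta_i^2=\eta^2(\Gamma_K+o_P(1)).
\end{equation}

\textbf{Step 2: the labels.}
The normalized rows of $U$ are $K$ orthonormal vectors, one for each community. By \eqref{eq:exp}, the normalized rows of $\hat U\mathcal O$ are at average distance $O_P(\eta)$ from them. The $k$-median objective is thus $O_P(n\eta)$, and each of the $K$ vectors has a center within distance $O_P(\eta)$.

It follows that, after relabeling and with probability tending to one, every misclassified node satisfies $\|(\hat U\mathcal O-U)_{i\cdot}\|\ge c/\sqrt n$ for a constant $c>0$. By \eqref{eq:exp} and the fourth moment bound, the proportion of such nodes is $O_P(\eta^4)+o_P(\eta^2)=o_P(\eta^2)$. This proves the first claim of Theorem~\ref{thm:dc}.

By Cauchy--Schwarz, the restriction of $\psi+\zeta+\rho$ to the misclassified nodes has $\|\cdot\|_n$ norm $o_P(\eta)$. So the vector with entries $y_i=\sqrt{T_{\hat g_i}}\,\hat\psi_i$ also satisfies $\|y-\psi-\zeta\|_n=o_P(\eta)$.

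\textbf{Step 3: the loss for $\tilde K=K$.}
The predictions in \eqref{eq:psi} do not change if $\hat\psi$ is rescaled on each estimated class, so we replace $\hat\psi$ by $y$. Let $N_{kl}\asymp n^2$ be the sum of $\psi_i\psi_j$ over the pairs that would define $\hat B_{kl}$ under the true labels. The numerator of $\hat B_{kl}$ is
\[
pH_{kl}N_{kl}+o_P(n^2p\eta^2)+O(n\|A-\E A\|)=pH_{kl}N_{kl}(1+o_P(\eta)).
\]
The denominator is $N_{kl}(1+o_P(\eta))$. Indeed, the averages of $\zeta$ over the true classes in $\N_1$ and $\N_2$ are $o_P(\eta)$, and omitting the terms $i=j$ has relative effect $O_P(1/n)$. Hence $\hat B_{kl}=pH_{kl}(1+o_P(\eta))$. Since $H_{kl}=1+O(\epsilon)$,
\[
\|\hat P-P-p(\psi\zeta^T+\zeta\psi^T)\|_F=o_P(np\eta),
\]
where $P=p\Psi H\Psi^T$. The average of $\psi_i\zeta_i$ over $\N_2$ is $o_P(\eta)$. By \eqref{eq:z2}, we conclude that
\[
\mathcal E=(np/V)^2\,\eta^2\,(\Gamma_K+o_P(1)).
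\]

\textbf{Step 4: fits based on the leading singular vector.}
Let $\psi^{(1)}$ be the restriction of $\psi$ to $\N_1$. Apply Lemma~\ref{lem:svd} to the rank one matrix $p\psi^{(1)}\psi^T$, with perturbation $p\epsilon\Psi_1C\Psi^T+\Xi$. The relative size of this perturbation is $O_P(\epsilon)$. Since $C\pi=0$, we have $C\Psi_1^T\psi^{(1)}=o(n)$, and so $\|\tilde U-U\|=o_P(\epsilon)$. The vector with entries $y_i=\|\psi\|\,|\hat U_{i1}|$ therefore satisfies $\|y-\psi\|_n=o_P(\epsilon)$.

Use this $y$ for $\hat\psi$ in \eqref{eq:psi}. On any block with order $n^2$ pairs, the bound on $\|A-\E A\|$ gives
\[
\hat B_{kl}=p\big(1+\epsilon\bar C_{kl}+o_P(\epsilon)\big),
\]
where $\bar C_{kl}$ is the average of $C_{g_ig_j}$ over the block with weights $\psi_i\psi_j$.

For $\tilde K=1$ this is the original fit, and $\bar C\to\pi^TC\pi=0$. Thus $\|\hat P-p\psi\psi^T\|_F=o_P(np\epsilon)$ and
\[
\mathcal E=(np/V)^2\,\epsilon^2\,(\Gamma_1+o_P(1)).
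\]
Both here and in Step 3 we have $\mathcal E/p\to\infty$. So \eqref{eq:val} proves \eqref{eq:dc}, and parts (a) and (b) follow.

For the modified fit of Theorem~\ref{thm:fix} with $\tilde K=K$, Step 2 gives $\bar C_{kl}\to C_{kl}$ in probability. Hence $\mathcal E=o_P(n^2p^2\epsilon^2)$ for that fit.

\textbf{Step 5: all smaller candidates.}
Divide $\N_2$ at random into two halves, and consider the rectangle with rows in one half and columns in the other. On it, the $K$th singular value of $P$ is at least $c\,np\epsilon$ with probability tending to one, by \eqref{eq:Hinv}. For $\tilde K<K$, either version of $\hat P$ has rank less than $K$ there. So $\mathcal E\ge c^2n^2p^2\epsilon^2$.

The fit with $\tilde K=K$ has $\mathcal E=o_P(n^2p^2\epsilon^2)$. For the original version this holds by Step 3 when $np\epsilon^4\to\infty$, and for the modified version it holds by Step 4. Together with \eqref{eq:val}, this proves Theorem~\ref{thm:dc}(c) and Theorem~\ref{thm:fix}. \qed

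\subsection{Proof of Theorems \ref{thm:low} and \ref{thm:alg}}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\mathcal F$ denote the fitting data. On a testing pair, the best predictor is $p+\delta\,\E[x_ix_j\mid\mathcal F]$. Its expected gain over $p$ is $\delta^2\,\E(\E[x_ix_j\mid\mathcal F])^2$.

\citet{AB} consider independent uniform signs on a graph, where each edge $\{k,l\}$ carries a conditionally independent observation $A_{kl}$ whose law depends only on $x_kx_l$. They prove that $\E(\E[x_ix_j\mid\mathcal F])^2$ is at most the probability that $i$ and $j$ are connected when each edge is kept independently with probability $\E(\E[x_kx_l\mid A_{kl}])^2$. Here that probability is $\delta^2/p+\delta^2/(1-p)=\theta_n^2/n$. A union bound over paths shows that the total gain is at most
\[
\delta^2\sum_{k\ge1}\one^T(\theta_n^2\Omega/n)^k\one\le n\delta^2/c\le\theta_n^2p/c. \qedhere
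\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Recall that $\hat p=p+O_P(\sqrt p/n)$. Let $\hat m$ be the average of $\hat x_ix_i$ over $\N_2$. Expanding the squares, the loss of the two-block prediction minus the loss of $\hat p$ in one fold is
\begin{equation}\label{eq:diff}
\frac{\tau^2n^{-1/4}}{V^2}\Big[(1+o_P(1))\,n^{-1/4}-(2+o_P(1))\,\iota\,\theta_n\hat m^2+O_P(n^{-1/2})\Big].
\end{equation}
The last term contains the testing noise and the error in $\hat p$. If $\delta=0$, then \eqref{eq:diff} is positive for both signs with probability tending to one. If $\lambda>1/r$, we may take $\theta>0$ and $\iota=1$, and it suffices to show that $\hat m^2$ has a positive limit.

Put $t=r^{-1/2}<\theta$. Up to a term that vanishes in norm, the matrix in the algorithm is $Y_\Omega-tD$. It is represented by
\[
TF=I_1\Y F+I_2\Y(I_1F)-t(I_1+\beta I_2)F .
\]
The matrix $(xx^T)_\Omega$ has only one positive eigenvalue. By Lemma~\ref{lem:norm}, the second eigenvalue of $Y_\Omega-tD$ is therefore at most $1/t+o(1)$. We construct an eigenvector of $T$ with a larger eigenvalue.

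For $b_2\in(0,t]$, define $b_1\le b_2$ by
\begin{equation}\label{eq:b}
1/b_1=1/b_2+(1-\beta)(t-b_2).
\end{equation}
The Perron root of $S\diag(b)$ is continuous in $b_2$. It tends to $0$ as $b_2\to0$, and it equals $tr=1/t>1/\theta$ at $b_2=t$. Choose $b_2<t$ at which it equals $1/\theta$, and a positive vector $c$ with $c=\theta S\diag(b)c$. Consider the equation
\[
F=b_1I_1(c_1X+GF)+b_2I_2\big(c_2X+G(I_1F)\big).
\]
Its linear part transforms the vector $(\E[F^2\mid I_a=1])_{a=1,2}$ by the matrix $\diag(b)^2S$. That matrix has spectral radius less than $t^2r=1$, so the Neumann series converges to a solution $F\in\mathcal H$.

The choice of $c$ gives $\theta\E[XF]=c_1$ and $\theta\E[XI_1F]=c_2$. Put $e=t\one-b$, a positive vector. By \eqref{eq:adj},
\[
I_aTF=\big(1/b_a-(Se)_a\big)I_aF,\qquad a=1,2 .
\]
By \eqref{eq:b} the two coefficients have a common value $z$, so $TF=zF$. Since $b_at<1/r$,
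\[
z-1/t=\frac{e_a}{b_at}-(Se)_a>(re-Se)_a,\qquad a=1,2 .
\]
Averaging with the left Perron vector of $S$ gives $z>1/t$.

By Lemma~\ref{lem:eig}, the top eigenvector tracks $F/\|F\|$. Therefore
\[
|\hat m|\to2\Phi(c_2/\|I_1F\|)-1>0 ,
\]
and \eqref{eq:diff} is negative in every fold with probability tending to one.
\end{proof}

\end{document}
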